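# Acceleration without Losers: Pareto-Improving Methods for Smooth Convex Multiobjective Optimization and Their Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast $m$ convex functions with Lipschitz gradients can be minimized simultaneously when no objective may increase and Jacobians are available only at the iterates. We consider deterministic methods with exact line searches, in unrestricted dimension, and measure the weak Pareto gap after $N$ iterations. Three sharp rates appear among bounds that do not depend on $m$. If each iterate must dominate the previous one, the optimal rate is $N^{-2}$. If every objective must be nonincreasing along each whole step, it is $N^{-3/2}$. If, in addition, the line search cannot look ahead, it is $N^{-1}$. The last two lower bounds use a number of objectives proportional to $N$. We also give a method of the most restrictive kind with rate $O(m/N^2)$, which is optimal for fixed $m$. The results are interpreted for a multiproduct firm with concave profits.

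*Keywords:* Multiobjective programming, acceleration, descent property, lower complexity bounds, multiproduct firm.

*2020 Mathematics Subject Classification:* 90C29, 90C25, 90C60, 65K05.

## 1. Introduction

We study the unconstrained multiobjective problem

$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\tag{1}$$

where every $F_i$ is convex and has an $L$-Lipschitz gradient.

The steepest descent method of Fliege and Svaiter [7] and the proximal method of Bonnel, Iusem and Svaiter [4] share the descent property $F(x^{k+1})\preceq F(x^k)$. Along the trajectories of Attouch, Garrigos and Goudou [3], all objectives decrease in continuous time. For steepest descent on (1), the known rate is $O(1/N)$; see [8, 18].

Tanabe, Fukuda and Yamashita [19] obtained the rate $O(1/N^2)$ by extending Nesterov's acceleration; see also [9, 17]. These methods give up the descent property. The monotone variants of Nishimura, Fukuda and Yamashita [14] filter the iterates, but still compute Jacobians at extrapolated points, where objectives may have increased. For $m=1$ this conflict is known to be avoidable. Nemirovski's idea of low-dimensional searches gives the optimal rate with gradients computed only along a decreasing sequence; see [6, 13]. That argument needs a point where the objective is minimal on a line, and several objectives generally have no such common point. As for lower bounds, those of Sampaio [16] are transferred from scalar problems and do not concern the descent property.

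Recently, Cruz Neto, Lopes, Serra, Souza and Soubeyran [5] added the boosting step of [2] to a multiobjective proximal method. Their motivation is a firm that wants to grow faster while progressively improving the profit of every unit, and they note that classical acceleration can overshoot. Their estimate in the convex case is still of order $1/N$. This leaves a basic question: *how much acceleration is compatible with the requirement that nobody loses?*

Our aim is to answer this question for (1), by considering all deterministic methods that receive Jacobians only at their iterates and search one line per iteration. We distinguish three classes, defined precisely in Section 2. With $R$ the radius of the region of comparison, the optimal worst-case errors in unrestricted dimension are as follows, up to absolute constants.

| Class | Requirement | Optimal error | Valid for |
|---|---|---|---|
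| improving | $F(x^{k+1})\preceq F(x^k)$ | $LR^2/N^2$ | all $m$ |
| progressive | each $F_i$ is nonincreasing from $x^k$ to $x^{k+1}$ | $LR^2/N^{3/2}$ | $m\ge N+1$ |
| myopic | progressive, without looking ahead | $LR^2/N$ | $m\ge 10N+2$ |

We also construct a myopic method with error $O(mLR^2/N^2)$. Thus Nesterov's rate is attainable without any overshooting for every fixed $m$, and the two slower rates are caused by the number of objectives. We count Jacobian evaluations, and we treat line searches and explicit convex subproblems as exact. No result of [5] is used in the proofs.

Section 2 fixes the notation and the classes of methods. Section 3 presents two algorithms, and Section 4 proves their rates. Section 5 contains the lower bounds and the main theorem. Section 6 returns to the multiproduct firm.

## 2. Multiobjective optimization

Let $\mathcal I=\{1,\dots,m\}$. We write $y\preceq z$ if $y_i\le z_i$ for all $i\in\mathcal I$, and $JF$ for the Jacobian of $F$. A point $x$ is *weakly Pareto optimal* if no $p$ satisfies $F_i(p)<F_i(x)$ for all $i$. Given the starting point $x^0$ and $R>0$, put

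$$e_p(x)=\min_{i\in\mathcal I}\{F_i(x)-F_i(p)\},\qquad \Gamma_R(x)=\max_{\|p-x^0\|\le R}e_p(x).$$

The standard merit function $\Gamma(x)=\sup_{p\in\mathbb R^n}e_p(x)$ is nonnegative and vanishes exactly at weakly Pareto optimal points; see [18, 19]. If $\Omega_0=\{x:F(x)\preceq F(x^0)\}$ lies in the ball of radius $R$ around $x^0$, then $\Gamma_R=\Gamma$ on $\Omega_0$.

**Proposition 2.1.** *If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then for all $x,y$,*

$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2.\tag{2}$$

**Proof.** See [12, Theorem 2.1.5]. □

A *method* is a deterministic procedure that knows $n,m,L,R,N,x^0$ and generates $x^1,\dots,x^N$. At iteration $k$ it receives $F(x^k)$ and $JF(x^k)$. It then chooses one line through $x^k$, receives the values of $F$ on that line, and chooses any $x^{k+1}\in\mathbb R^n$. Its memory and computations are unrestricted.

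**Definition 2.2.** A method is

(a) *improving* if $F(x^{k+1})\preceq F(x^k)$ for all $k$ and every instance of (1);

(b) *progressive* if $s\mapsto F_i(x^k+s(x^{k+1}-x^k))$ is nonincreasing on $[0,1]$ for all $i,k$ and every instance;

(c) *myopic* if it is progressive, travels from $x^k$ along the chosen line, and decides where to stop using only the part of that line already traveled.

By convexity, (b) is equivalent to $JF(x^{k+1})(x^{k+1}-x^k)\preceq0$. This is the non-strict form of the property on which boosting rests in [2, 5]: the direction of a step is still a descent direction at its end.

We denote by $\mathcal E_{\rm imp}(N,m)$, $\mathcal E_{\rm pro}(N,m)$ and $\mathcal E_{\rm myo}(N,m)$ the quantity

$$\sup_n\ \inf_{\text{methods}}\ \sup_F\ \Gamma_R(x^N)$$

for the three classes. Clearly $\mathcal E_{\rm imp}\le\mathcal E_{\rm pro}\le\mathcal E_{\rm myo}$. The next estimate is essentially known [8, 18].

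**Proposition 2.3.** *Steepest descent with stepsize $1/L$ is myopic and satisfies $e_p(x^N)\le L\|x^0-p\|^2/(2N)$ for every $p$. If $e_p(x^N)\ge0$, then $\|x^N-p\|\le\|x^0-p\|$.*

**Proof.** The step is $d=-\frac1L\sum_iw_i\nabla F_i(x^k)$, where the convex combination has least norm. Hence $\langle\nabla F_i(x^k),d\rangle\le-L\|d\|^2$, and so $\langle\nabla F_i(x^k+d),d\rangle\le0$. Applying (2) to $\sum_iw_iF_i$ gives

$$e_p(x^{k+1})\le\tfrac L2\big(\|x^k-p\|^2-\|x^{k+1}-p\|^2\big).$$

Sum over $k$ and use that $e_p(x^k)$ is nonincreasing. □

## 3. Accelerated descent methods

The first algorithm uses the two sequences and the coefficients of Nesterov's method; see [1, 12]. Its new feature is that it never asks for the Jacobian at the extrapolated point. It inspects the line toward that point and then tilts the direction, so as to compensate the objectives that would suffer.

Fix $\gamma>0$ and put

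$$a_k=\frac{\gamma(k+1)}{2L},\qquad A_k=\sum_{j<k}a_j=\frac{\gamma k(k+1)}{4L},\qquad\tau_k=\frac2{k+2}.$$

Then

$$La_k\tau_k\le\gamma,\qquad A_k\tau_k=a_k(1-\tau_k).\tag{3}$$

There are two variants. Variant (I) uses $\gamma=1/48$. Variant (P) runs for a given number $N$ of iterations and uses $\gamma=1/(45\sqrt N)$.

**Algorithm 1**

1. Set $z^0=x^0$ and $k=0$.
2. Put $v=z^k-x^k$, $g_i=\nabla F_i(x^k)$ and $\varphi_i(\alpha)=F_i(x^k+\alpha v)$. For $\alpha\in[0,\tau_k]$ define
$$\text{(I)}\ \ b_i(\alpha)=\frac{3\varphi_i(\alpha)-2\varphi_i(\alpha/2)-\varphi_i(0)}{2\alpha},\qquad\text{(P)}\ \ b_i(\alpha)=\varphi_i'(\alpha)+\frac{8\gamma^2\|v\|^2}{a_k},$$
with $b_i(0)=\varphi_i'(0)$ in (I).
3. Let $q(\alpha)$ solve
$$\min_{q\in\mathbb R^n}\ \max_{i\in\mathcal I}\{b_i(\alpha)+\langle g_i,q\rangle\}+\frac{\|q\|^2}{2a_k}.\tag{4}$$
Let $\theta(\alpha)$ be the value of the maximum at $q(\alpha)$, and put $\Lambda(\alpha)=\theta(\alpha)+\|q(\alpha)\|^2/(4a_k)$.
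4. If $\Lambda(\tau_k)\le0$, take $\alpha=\tau_k$. Otherwise, if $\Lambda(0)\ge0$, take $\alpha=0$. Otherwise take $\alpha\in(0,\tau_k)$ with $\Lambda(\alpha)=0$.
5. Choose $w\in\mathbb R^m_+$ with $\sum_iw_i=1$ and
$$q(\alpha)=-a_k\sum_iw_ig_i,\qquad\sum_iw_i\big(b_i(\alpha)+\langle g_i,q(\alpha)\rangle\big)=\theta(\alpha).\tag{5}$$
6. Set $x^{k+1}=x^k+\alpha(v+q(\alpha))$ and $z^{k+1}=z^k-a_k\sum_iw_i\nabla F_i(x^{k+1})$. Increase $k$ by one and return to 2.

**Proposition 3.1.** *Algorithm 1 is well defined.*

**Proof.** Problem (4) is strongly convex, and (5) is its optimality condition. In particular $q(\alpha)$ is unique and bounded in $\alpha$. Since the $b_i$ are continuous, so are $q$ and $\Lambda$. The root in step 4 exists by the intermediate value theorem. □

The second algorithm does not look ahead. A barrier keeps every objective away from zero slope, in the spirit of Huard's method of centres [10] and of the bargaining direction of Navon et al. [15]. We describe one stage, whose purpose is to reduce $\Gamma_R$ from $2\varepsilon$ to $\varepsilon$.

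Given $0<\varepsilon\le LR^2/m$, put

$$\nu=\sqrt{\frac{mLR^2}{\varepsilon}}\ge m,\qquad\eta=\frac{R^2}\nu,\qquad\bar\alpha=\frac1{3\nu},\qquad\bar s=\frac{12LR^2}\nu.$$

Let $\psi(s)=\eta\log(1+\bar s/s)$ for $s>0$, and $\psi(s)=+\infty$ otherwise. This function is convex, and

$$-s\psi'(s)=\frac{\eta\bar s}{s+\bar s}\qquad(s>0).\tag{6}$$

Define

$$s_i(x,u)=\langle\nabla F_i(x),x-u\rangle-\frac\varepsilon2,\qquad P(x)=\Big\{p:\|p-x^0\|\le R,\ s_i(x,p)\ge\frac\varepsilon2\ \ \forall i\Big\},$$

$$\Pi(x,z)=\min_u\Big\{\tfrac12\|u-z\|^2+\sum_i\psi(s_i(x,u))\Big\}.\tag{7}$$

**Algorithm 2**

Start from the current iterate $x$ and set $z=x^0$. Repeat the following at most $\lceil25\nu\rceil$ times.

1. If $P(x)=\varnothing$, end the stage.
2. Let $u$ solve (7) and put $\mu_i=-\psi'(s_i(x,u))$. While $\varepsilon\|\mu\|_1>3m\eta$, replace $z$ by $u$ and recompute $u$ and $\mu$.
3. If $\|u-x^0\|>3R$, end the stage.
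4. Put $d=u-x$. Increase $\alpha$ from $0$ until $\alpha=\bar\alpha$ or $\max_i\frac{\rm d}{{\rm d}\alpha}F_i(x+\alpha d)=-\varepsilon/2$. Replace $x$ by $x+\alpha d$.

**Proposition 3.2.** *Algorithm 2 is well defined and myopic. Whenever $u$ solves (7) and $p\in P(x)$,*

$$\|u-p\|^2\le\|z-p\|^2-\|u-z\|^2-\varepsilon\|\mu\|_1+2m\eta.\tag{8}$$

**Proof.** If $P(x)\neq\varnothing$, the objective in (7) is proper, closed and strongly convex. Its minimizer satisfies $z-u=\sum_i\mu_i\nabla F_i(x)$. By (6),

$$\langle z-u,u-p\rangle=\sum_i\mu_i\big(s_i(x,p)-s_i(x,u)\big)\ge\tfrac\varepsilon2\|\mu\|_1-m\eta,$$

which is (8). Each replacement in step 2 therefore lowers $\|z-p\|^2$ by at least $m\eta$. So this loop is finite, and it needs no new information about $F$. Since $s_i(x,u)>0$, all slopes in step 4 start below $-\varepsilon/2$, and the move stops before any of them exceeds this value. □

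## 4. Convergence analysis

### 4.1. Improving and progressive methods

Fix an iteration of Algorithm 1. We drop the index $k$, write $x^+=x^{k+1}$, and evaluate $b_i,q,\theta,\Lambda$ at the chosen $\alpha$. Put

$$d=v+q,\qquad\bar g=\sum_iw_ig_i,\qquad\xi=\sum_iw_i\nabla F_i(x^+).$$

By step 4 and (3), we have $\alpha\Lambda\le0$ and $La\alpha\le\gamma$.

The next lemma has two parts. The first shows that the step is safe for all objectives. The second shows that a step which has been cut short still yields a useful gradient at $x^+$.

**Lemma 4.1.** *The following hold.*

(i) *$F_i(x^+)-F_i(x)\le\alpha\Lambda$ for all $i$. In variant (P), moreover, $\langle\nabla F_i(x^+),d\rangle\le\Lambda$.*

(ii) *The number*

$$\rho=a(1-\alpha)\big(\Lambda-\langle\xi,d\rangle\big)+\tfrac12a^2\|\xi-\bar g\|^2-\tfrac12\|q\|^2$$

*satisfies $\rho\le0$ in variant (I), and $\rho\le17\gamma^2\|v\|^2-\frac1{20}\|q\|^2$ in variant (P).*

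**Proof.** *Variant (P).* Let

$$r_i=\langle\nabla F_i(x^+),d\rangle-\varphi_i'(\alpha)-\langle g_i,q\rangle=\langle\nabla F_i(x^+)-\nabla F_i(x+\alpha v),v\rangle+\langle\nabla F_i(x^+)-g_i,q\rangle.$$

Since $\gamma\le1/16$,

$$a|r_i|\le\gamma\big(2\|q\|\|v\|+\|q\|^2\big)\le8\gamma^2\|v\|^2+\tfrac3{16}\|q\|^2.$$

Hence $\langle\nabla F_i(x^+),d\rangle\le\theta+\frac3{16a}\|q\|^2\le\Lambda$, and (i) follows by convexity. Averaging with the weights $w_i$ and using (5), we also get

$$a\big(\Lambda-\langle\xi,d\rangle\big)\le16\gamma^2\|v\|^2+\tfrac7{16}\|q\|^2.$$

Finally, $\frac12a^2\|\xi-\bar g\|^2\le\frac12\gamma^2\|d\|^2\le\gamma^2(\|v\|^2+\|q\|^2)$. As $\frac1{16}-\gamma^2\ge\frac1{20}$, this proves (ii).

*Variant (I).* If $\alpha=0$, then $\xi=\bar g$, $\langle\xi,d\rangle=\theta$ and $\rho=-\|q\|^2/4$, so both claims hold. Let $\alpha>0$, and set

$$S_i=\frac{\varphi_i(\alpha)-\varphi_i(0)}\alpha,\qquad T_i=\frac{\varphi_i(\alpha)-2\varphi_i(\alpha/2)+\varphi_i(0)}\alpha,$$

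so that $b_i=S_i+T_i/2$. Write $g_i'=\nabla F_i(x+\alpha v/2)$ and $g_i''=\nabla F_i(x+\alpha v)$. Applying (2) twice at the midpoint gives $\|g_i-g_i'\|^2+\|g_i''-g_i'\|^2\le2L\alpha T_i$. Therefore

$$\|g_i''-g_i\|^2\le4L\alpha T_i,\qquad\|2g_i''-g_i'-g_i\|^2\le10L\alpha T_i.\tag{9}$$

By (2), (9) and Young's inequality,

$$\frac{F_i(x^+)-F_i(x)}\alpha\le S_i+\langle g_i'',q\rangle+\frac{L\alpha}2\|q\|^2\le b_i+\langle g_i,q\rangle+\frac52L\alpha\|q\|^2\le\Lambda.$$

This is (i). In the other direction, the same tools give

$$\begin{aligned}\langle\nabla F_i(x^+),d\rangle&\ge\frac2\alpha\Big(F_i(x^+)-F_i\big(x+\tfrac\alpha2d\big)\Big)\\&\ge S_i+T_i+\langle2g_i''-g_i',q\rangle-\frac{L\alpha}4\|q\|^2\\&\ge b_i+\langle g_i,q\rangle+\frac{T_i}4-\frac{41}4L\alpha\|q\|^2.\end{aligned}$$

With $T=\sum_iw_iT_i\ge0$, it follows from (5) that

$$a\big(\Lambda-\langle\xi,d\rangle\big)\le\frac{1+41\gamma}4\|q\|^2-\frac{aT}4.$$

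Also $\|\nabla F_i(x^+)-g_i\|^2\le8L\alpha T_i+2L^2\alpha^2\|q\|^2$ by (9), so $\frac12a^2\|\xi-\bar g\|^2\le4\gamma aT+\gamma^2\|q\|^2$. Thus

$$\rho\le\Big(\frac{1+41\gamma}4+\gamma^2-\frac12\Big)\|q\|^2+\Big(4\gamma-\frac{1-\alpha}4\Big)aT.$$

For $\gamma=1/48$ the first coefficient is negative. If $k\ge1$, then $\alpha\le2/3$ and the second coefficient is nonpositive. If $k=0$, then $v=0$ and $T=0$. □

**Proposition 4.2.** *For any $p\in\mathbb R^n$, the energy $E_k=A_ke_p(x^k)+\frac12\|z^k-p\|^2$ satisfies $E_{k+1}\le E_k+\rho$.*

**Proof.** Lemma 4.1(i) gives $e_p(x^+)-e_p(x)\le\alpha\Lambda$, and convexity gives $e_p(x^+)\le\langle\xi,x^+-p\rangle$. Using $z-x^+=(1-\alpha)d-q$ and $q=-a\bar g$, we obtain

$$\begin{aligned}E_{k+1}-E_k&=A\big(e_p(x^+)-e_p(x)\big)+ae_p(x^+)-a\langle\xi,z-p\rangle+\tfrac12a^2\|\xi\|^2\\&\le A\alpha\Lambda-a(1-\alpha)\langle\xi,d\rangle+a\langle\xi,q\rangle+\tfrac12a^2\|\xi\|^2\\&=\big(A\alpha-a(1-\alpha)\big)\Lambda+\rho.\end{aligned}$$

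The first term vanishes if $\Lambda=0$, and by (3) also if $\alpha=\tau_k$. In the remaining case $\alpha=0$ and $\Lambda\ge0$, so it is nonpositive. □

**Theorem 4.3.** *Variant (I) is improving, and for all $N\ge1$ and $p\in\mathbb R^n$,*

$$e_p(x^N)\le\frac{96\,L\|x^0-p\|^2}{N(N+1)}.$$

**Proof.** The method is improving by Lemma 4.1(i). By Lemma 4.1(ii) and Proposition 4.2, $A_Ne_p(x^N)\le E_0=\frac12\|x^0-p\|^2$. □

**Theorem 4.4.** *Variant (P) with horizon $N$ is progressive, and for all $p\in\mathbb R^n$,*

$$e_p(x^N)\le\frac{180\,L\|x^0-p\|^2}{N^{3/2}}.$$

**Proof.** By Lemma 4.1(i), $\langle\nabla F_i(x^+),x^+-x\rangle\le\alpha\Lambda\le0$, so the method is progressive. Put $r=\|x^0-p\|$. We may assume $e_p(x^N)\ge0$, and then $e_p(x^k)\ge0$ for all $k\le N$. We prove by induction on $k\le N$ that

$$E_k\le\frac{r^2}2\Big(1+\frac kN\Big),\qquad\|x^k-p\|\le6r.$$

This is clear for $k=0$. Suppose it holds for some $k<N$. Then $\|z^k-p\|\le\sqrt2\,r$, so $\|v\|\le7.5r$ and $17\gamma^2\|v\|^2\le r^2/(2N)$. Proposition 4.2 yields

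$$E_{k+1}+\frac{\|q\|^2}{20}\le\frac{r^2}2\Big(1+\frac{k+1}N\Big)\le r^2.$$

Since $E_{k+1}\ge0$, we get $\|z^k+q-p\|\le(\sqrt2+\sqrt{20})r\le6r$. The point $x^{k+1}$ lies on the segment from $x^k$ to $z^k+q$, which completes the induction. Hence $e_p(x^N)\le r^2/A_N$, and the bound follows. □

**Remark 4.5.** In variant (I), once $z^{k+1}$ is computed, $x^{k+1}$ may be replaced by any point that dominates it, because this cannot increase $E_{k+1}$. So the proximal step of [4] or [5] can be inserted at every iteration without affecting Theorem 4.3.

**Corollary 4.6.** *Suppose that all $F_i$ are strongly convex with a known modulus $L/\kappa$, and let $0<\delta\le1/2$. With restarts, Algorithm 1 reaches $\Gamma(x)\le\delta\,\Gamma(x^0)$ in $O(\kappa^{1/2}\log(1/\delta))$ improving iterations, or in $O(\kappa^{2/3}\log(1/\delta))$ progressive iterations.*

**Proof.** If $F(p)\preceq F(x^0)$, comparing $x^0$ with $(x^0+p)/2$ gives $L\|x^0-p\|^2\le8\kappa\,\Gamma(x^0)$. Only such $p$ matter in $\Gamma(x^N)$. By Theorems 4.3 and 4.4, $\Gamma$ is therefore halved in $O(\kappa^{1/2})$ and $O(\kappa^{2/3})$ iterations, respectively. □

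### 4.2. A myopic method

**Proposition 4.7.** *Suppose Algorithm 2 starts at a point with $\|x-x^0\|\le3R$ and $\Gamma_R(x)\le2\varepsilon$. Then it ends at a point with $\|x-x^0\|\le3R$ and $\Gamma_R(x)\le\varepsilon$.*

**Proof.** Step 3 keeps all iterates within $3R$ of $x^0$, so $\|d\|\le6R$. Suppose that at the end $e_p(x)>\varepsilon$ for some $p$ with $\|p-x^0\|\le R$. Then $e_p(x)>\varepsilon$ throughout the stage, and $p\in P(x)$ by convexity.

By (8), $\|z-p\|\le R$ at all times, and the sum of $\|u-z\|^2$ over all replacements in step 2 is at most $R^2$. Since $m\eta\le R^2$, (8) also gives $\|u-p\|\le\sqrt3R$. Hence steps 1 and 3 never end the stage, and $\lceil25\nu\rceil$ moves are made. We show that this is too many.

A move with $\alpha=\bar\alpha$ lowers $e_p$ by at least $\varepsilon/(6\nu)$, so there are fewer than $6\nu$ such moves. Call the other moves *interrupted*. We count them with the potential $\Pi(x,z)$. Taking $u=p$ in (7) gives

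$$0\le\Pi(x,z)\le\frac{R^2}2+R^2\,\frac m\nu\log\Big(1+\frac{24\nu}m\Big)\le\Big(\frac12+\log25\Big)R^2.\tag{10}$$

The function $\Pi(x,\cdot)$ is a Moreau envelope, so it is convex with gradient $z-u$ at $z$. Thus $\Pi(x,u)\ge\Pi(x,z)-\|u-z\|^2$, and all replacements together lower $\Pi$ by at most $R^2$.

Now consider a move $x^+=x+\alpha d$. Put $g_i=\nabla F_i(x)$, $D_i=\nabla F_i(x^+)-g_i$ and $c_i=\langle D_i,d\rangle$. By (2),

$$\|D_i\|^2\le L\alpha c_i,\qquad0\le c_i\le L\alpha\|d\|^2\le\bar s.$$

Since $x^+-u=-(1-\alpha)d$ and $\langle\nabla F_i(x^+),d\rangle\le0$, we have $s_i(x^+,u)\le s_i(x,u)-c_i$. So for every $h\in\mathbb R^n$, convexity of $\psi$ gives

$$\psi(s_i(x^+,u+h))\ge\psi(s_i(x,u))+\mu_i\big(c_i+\langle g_i+D_i,h\rangle\big).$$

Sum over $i$, add $\frac12\|u+h-z\|^2$, use $z-u=\sum_i\mu_ig_i$, and minimize over $h$. This yields

$$\Pi(x^+,z)-\Pi(x,z)\ge\sum_i\mu_ic_i-\frac12\Big\|\sum_i\mu_iD_i\Big\|^2\ge\Big(1-\frac{L\alpha\|\mu\|_1}2\Big)\sum_i\mu_ic_i.$$

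After step 2 we have $\|\mu\|_1\le3m\eta/\varepsilon=3\nu/L$, so the last factor in parentheses is at least $1/2$. In particular, no move lowers $\Pi$.

If the move is interrupted by the objective $j$, then $s_j(x,u)=c_j\le\bar s$, and (6) gives $\mu_jc_j\ge\eta/2$. Such a move therefore raises $\Pi$ by at least $\eta/4$. By (10), there are at most $4(\frac32+\log25)\nu<19\nu$ interrupted moves. The total is less than $25\nu$, a contradiction. □

**Theorem 4.8.** *There is a myopic method such that, for all $N\ge1$,*

$$\Gamma_R(x^N)\le\frac{16000\,mLR^2}{N^2}.$$

**Proof.** Begin with $m$ steps of steepest descent. By Proposition 2.3, $\Gamma_R(x^m)\le LR^2/(2m)$. If $\|x^m-x^0\|>2R$, the same proposition shows that $\Gamma_R(x^m)<0$, and the method stays at $x^m$.

Otherwise run Algorithm 2 with $\varepsilon=LR^2/(2^jm)$ for $j=2,3,\dots$ in turn. Stage $j$ takes at most $26m2^{j/2}$ moves. So stage $J$ is completed within $89m2^{J/2}$ iterations in all, and then $\Gamma_R\le LR^2/(2^Jm)$ by Proposition 4.7.

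For $N\ge178m$, take the largest $J$ with $89m2^{J/2}\le N$. This gives the bound, since $2\cdot89^2<16000$. For $N<178m$, it follows from $\Gamma_R(x^N)\le LR^2/(2\min\{N,m\})$. □

## 5. Iteration-complexity analysis

All lower bounds use the resisting oracle technique of Nemirovski and Yudin [11]. We take $x^0=0$. Since objectives can be repeated, a lower bound for $m$ objectives also holds for any larger number. The first bound is classical, and we only check that inspecting lines does not affect it.

**Proposition 5.1.** *For all $N,m\ge1$, $\ \mathcal E_{\rm imp}(N,m)\ge LR^2/(8(N+1)^2)$.*

**Proof.** For orthonormal $u_1,\dots,u_{N+1}\in\mathbb R^{3N+1}$, let

$$f(x)=\frac L8\sum_{j=0}^N(x_j-x_{j+1})^2,\qquad x_0:=\frac R{\sqrt{N+1}},\quad x_j:=\langle u_j,x\rangle.$$

This function is convex, has an $L$-Lipschitz gradient, and vanishes at a point of norm $R$. Once $x^k$ is known, choose $u_{k+1}$ orthogonal to $u_1,\dots,u_k$, to $x^1,\dots,x^k$, and to the lines inspected earlier. All answers in iteration $k$ then depend only on $u_1,\dots,u_{k+1}$. Since $x^N\perp u_{N+1}$, the Cauchy–Schwarz inequality gives $f(x^N)\ge Lx_0^2/(8(N+1))$. □

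The other two bounds have no scalar counterpart. We prove them for $L=2$ and $R=7$. The general case follows on replacing $F$ by $\frac{LR^2}{98}F(7x/R)$.

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. For $\omega>0$, let $h_\omega$ be the convex function with $h_\omega(0)=0$ and $h_\omega'(s)=\min\{s_+,\omega\}$. We call a term involving $h_\omega$ a *wall*. For $0<\varepsilon\le1/4$, put

$$F_0(t,y)=-\varepsilon t+\tfrac12\operatorname{dist}\big((t,y),C\big)^2+\tfrac12(t-2)_+^2,\qquad C=\{(t,y):\|y\|\le t\}.$$

This objective serves to keep $\Omega_0$ bounded.

**Lemma 5.2.** *The function $F_0$ is convex with a $2$-Lipschitz gradient, and $F_0(x)\le0$ implies $\|x\|\le7$. If $t\le1$ and $\|v\|\le1$, then $F_0(t+1,y+v)\le F_0(t,y)-\varepsilon$.*

**Proof.** Each squared term is convex with a $1$-Lipschitz gradient. If $F_0(x)\le0$, then $t\ge0$ and $(t-2)_+^2\le t/2$, so $t\le3.3$. Moreover $\operatorname{dist}(x,C)^2\le t/2$, whence $\|y\|\le t+\sqrt2\operatorname{dist}(x,C)\le5.2$. Thus $\|x\|\le7$. The last claim holds because adding the element $(1,v)$ of the convex cone $C$ does not increase the distance to $C$. □

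**Theorem 5.3.** *If $m\ge N+1$, then*

$$\mathcal E_{\rm pro}(N,m)\ge\frac{LR^2}{392\,N^{3/2}}.$$

**Proof.** Let $n=3N+1$, $\omega=1/(2N)$ and $\varepsilon=\omega/(2\sqrt N)$. For orthonormal $u_1,\dots,u_N\in\mathbb R^{3N}$, consider $F_0$ together with

$$F_j(t,y)=-(\omega-\varepsilon)t+h_\omega\big(t-(2j-1)\omega-\langle u_j,y\rangle\big),\qquad j=1,\dots,N.$$

These functions are convex with $2$-Lipschitz gradients. On the hyperplane $\langle u_j,y\rangle=0$, the function $F_j$ depends only on $t$ and is strictly increasing for $t\ge2j\omega$. We will see that this forces the method to stop at every wall in order to learn $u_j$.

Fix a progressive method. We construct the $u_j$ one at a time. After $u_1,\dots,u_k$ are fixed, call an orthonormal completion $u_{k+1},\dots,u_N$ *admissible* if it is orthogonal to the $y$-components of all iterates and inspected directions so far. These components and the fixed vectors number at most $3k$, so admissible completions exist. We claim that all of them produce the same $x^0,\dots,x^k$ and the same earlier lines, and that $t^k\le2k\omega$.

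This is clear for $k=0$. Assume it for some $k<N$. For $j>k$, the argument of the $j$-th wall at $x^k$ is at most $-\omega$. Hence $F(x^k)$ and $JF(x^k)$ do not depend on the completion, and neither does the next line. For completions that are also orthogonal to the $y$-component of its direction, the values of $F$ on this line coincide. So these completions all produce the same $x^{k+1}$.

Choose one of them that is also orthogonal to $y^{k+1}$, and fix its vector $u_{k+1}$. The segment $[x^k,x^{k+1}]$ lies in the hyperplane $\langle u_{k+1},y\rangle=0$, and $F_{k+1}$ must be nonincreasing along it. Therefore $t^{k+1}\le2(k+1)\omega$, which proves the claim.

In particular $t^N\le1$. Let $p=x^N+\big(1,N^{-1/2}\sum_ju_j\big)$. Since $0\le h_\omega'\le\omega$,

$$F_j(p)-F_j(x^N)\le-(\omega-\varepsilon)+\omega\big(1-N^{-1/2}\big)=-\varepsilon,\qquad j=1,\dots,N.$$

By Lemma 5.2, $F_0(p)\le F_0(x^N)-\varepsilon\le0$, and so $\|p\|\le7$. Thus $\Gamma_7(x^N)\ge\varepsilon=1/(4N^{3/2})$, and rescaling gives the result. □

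**Remark 5.4.** In a larger dimension, the same proof allows any prescribed number of inspected lines per iteration. It also allows the method to know $F$ on a ball of radius $\omega/2$ around each iterate, because the undiscovered walls vanish there. So higher derivatives at the iterates would not improve the exponent $3/2$.

In the last construction the compensating directions are known from the start. What is hidden is which objective will need compensation next.

**Theorem 5.5.** *If $m\ge10N+2$, then*

$$\mathcal E_{\rm myo}(N,m)\ge\frac{LR^2}{784\,N}.$$

**Proof.** Let $M=10N$, $n=M+1$, $\varepsilon=1/(4N)$, $\omega=5\varepsilon$ and $\beta=\omega\sqrt N$. Consider $F_0$ together with

$$F_j(t,y)=-\varepsilon t-\beta y_j+W_j(t)\quad(1\le j\le M),\qquad F_{M+1}(t,y)=-\varepsilon t+\frac\beta M\sum_{j=1}^My_j.$$

Initially all $W_j$ are zero. At iteration $k$ we change at most one of them from zero to the wall $h_\omega(t-t^k)$. Every instance obtained in this way is an instance of (1) with $L=2$. We will see that $t$ never decreases along the path. Hence a new wall changes neither $F$ nor $JF$ at any point already visited, and it does not alter the earlier decisions of a myopic method.

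Let $(t',y')$ be the direction in which the method sets out from $x^k$. If some objective has positive slope in this direction, the method cannot move. Otherwise

$$\big(W_j'(t^k)-\varepsilon\big)t'\le\beta y_j'\quad(1\le j\le M),\qquad\frac\beta M\sum_jy_j'\le\varepsilon t'.$$

The average of the $W_j'(t^k)$ is at most $\omega N/M=\varepsilon/2$. Averaging the first inequalities and comparing with the last one therefore gives $t'\ge0$.

It follows that the numbers $\varepsilon t'+\beta y_j'$ are nonnegative, with average at most $2\varepsilon t'$. At least half of the indices have no wall yet, so one of these satisfies $\varepsilon t'+\beta y_j'\le4\varepsilon t'$. Give this index the new wall. Along the ray, the slope of $F_j$ is then at least $\big(h_\omega'(t-t^k)-4\varepsilon\big)t'$. If $t'>0$, this is positive as soon as $t>t^k+4\varepsilon$. In all cases, $t^k\le t^{k+1}\le t^k+4\varepsilon$.

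Thus $t^N\le1$. Put $v_j=N^{-1/2}$ if $j$ has a wall and $v_j=0$ otherwise, and let $p=x^N+(1,v)$. Since $\beta N^{-1/2}=\omega$, each of $F_1,\dots,F_M$ decreases by at least $\varepsilon$ from $x^N$ to $p$. Also

$$F_{M+1}(p)-F_{M+1}(x^N)\le-\varepsilon+\frac{\beta\sqrt N}M=-\frac\varepsilon2.$$

By Lemma 5.2, $F_0$ decreases by at least $\varepsilon$ and $\|p\|\le7$. Hence $\Gamma_7(x^N)\ge1/(8N)$, and rescaling gives the result. □

In both constructions $\Omega_0$ lies in the ball of radius $R$. So Theorems 5.3 and 5.5 are also lower bounds for the standard merit function $\Gamma$ on problems with bounded level sets. We can now state the main result.

**Theorem 5.6.** *For problem (1) and the classes of Definition 2.2,*

$$\begin{aligned}\frac{LR^2}{8(N+1)^2}&\le\mathcal E_{\rm imp}(N,m)\le\frac{96\,LR^2}{N^2}&&\text{for all }m,\\[2pt]\frac{LR^2}{392\,N^{3/2}}&\le\mathcal E_{\rm pro}(N,m)\le\frac{180\,LR^2}{N^{3/2}}&&\text{for }m\ge N+1,\\[2pt]\frac{LR^2}{784\,N}&\le\mathcal E_{\rm myo}(N,m)\le\frac{LR^2}{2N}&&\text{for }m\ge10N+2.\end{aligned}$$

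*The upper bounds hold for all $m$. Moreover, for all $m$, the three quantities lie between $LR^2/(8(N+1)^2)$ and $16000\,mLR^2/N^2$.*

**Proof.** Combine Propositions 2.3 and 5.1 with Theorems 4.3, 4.4, 4.8, 5.3 and 5.5. □

## 6. Application to the growth of a multiproduct firm

Following [5], let $x$ be the production plan of a firm with $m$ units, and let $-F_i(x)$ be the profit of unit $i$. We assume that plans are unconstrained and that profits are concave with $L$-Lipschitz gradients. Unlike in the separable example of [5], each profit may depend on the whole plan.

One iteration is one period. The firm learns its marginal profits only at plans it actually operates, and inspecting a line amounts to forecasting profits along one direction of change. A firm is improving if no unit has lost at the end of a period. It is progressive if no unit ever sees its profit fall, even during an adjustment. It is myopic if it achieves this without forecasts.

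**Corollary 6.1.** *Let $K=LR^2/\varepsilon$ exceed a suitable absolute constant. Up to absolute constants, the worst-case number of periods needed to reach $\Gamma_R\le\varepsilon$ is*

(a) *$\sqrt K$ for an improving firm;*

(b) *between $\sqrt K+\min\{m,K^{2/3}\}$ and $\min\{\sqrt{mK},K^{2/3}\}$ for a progressive firm;*

(c) *between $\sqrt K+\min\{m,K\}$ and $\min\{\sqrt{mK},K\}$ for a myopic firm.*

**Proof.** Solve the inequalities of Theorem 5.6 for $N$. □

Requiring that nobody loses from one period to the next thus costs only a constant factor. A firm with a fixed number of units can even grow at the optimal rate along a continuously improving path, without forecasts. In a large firm, however, a different unit can stop each adjustment. Forecasts then reduce the worst-case number of periods from order $K$ to order $K^{2/3}$. To go faster, the firm must let some units give back part of their gains within a period.

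The exact dependence on $m$ in (b) and (c), between the two regimes in which our bounds match, remains open.
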